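# A Sharp Retransmission Threshold for Passivity-Based Event-Triggered Control with Independent, Unacknowledged Packet Dropouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Passivity-based event-triggered designs transmit when the sampling error reaches $\sqrt\delta\,|y|$. They handle unacknowledged losses by assuming at most $d$ consecutive dropouts, which bounds the $L_2$ gain of the link by $s^{d+1}$, where $s=1+\sqrt\delta$. We ask what it costs to keep this bound in mean square when packets are instead lost independently with probability $p$. The sender may repeat its last sample, the receiver is a zero-order hold, and the signal is continuous, nonvanishing and free to react to the losses.

For $ps^2\le1$ and $d\ge1$, a gain below $s^{d+1}$ is attainable if and only if the repeats may form more than a fraction $p^d$ of the traffic, apart from an additive term depending on the signal energy. A two-register rule achieves this without acknowledgements. Acknowledgements do not lower the threshold: at or below it, a first-order linear loop with loop gain $s^{-d-1}$ has infinite output energy almost surely. For every $p<1$, we also find the exact fraction above which a finite gain is possible without acknowledgements. Finally, with regularized triggers and enough repeats, every well-posed design meeting the conditions of Rahnama, Xia and Antsaklis, with its delays and quantizers, stays mean-square $L_2$-stable at any $p<1$.

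## 1 Introduction

Event-triggered control saves bandwidth by transmitting a signal only after it has changed appreciably [2]. Passivity makes it possible to design such loops from a few input-output indices, without a model of the plant [3]. Rahnama, Xia and Antsaklis [1] developed this approach for loops with a relative trigger on each side of the network, passive quantizers, time-varying delays and packet dropouts. Their dropout analysis rests on one estimate: after $d$ consecutive losses, the receiver's relative error is at most $(1+\sqrt\delta)^{d+1}-1$. Their simulation, however, draws losses with probability $1/2$. Independent losses eventually exceed every bound $d$, so it is natural to ask what remains of the guarantee on such a channel.

Earlier work on event-triggering over lossy links falls mostly into two groups.

1. A maximum number of successive dropouts is assumed, and acknowledgements are then unnecessary. This is the approach of Wang and Lemmon [4], where an estimate of the above type already appears, and of [5, 6].
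2. Losses are random, time is discrete, and the design uses a model of the plant or source. Examples are second-moment stabilization with acknowledgements [7], stabilization under random and malicious losses [8], and remote estimation with unreliable or absent acknowledgements [9]. The closest in purpose is [10], where sending several copies of selected packets improves performance with little extra traffic.

We consider unbounded random bursts with neither acknowledgements nor a model. The difficulty is that the signal determines when the next packet is sent, and in a feedback loop the signal depends on the losses. A stale sample may hold the plant still, so that no further event occurs. Rare bursts can then account for almost all of the energy. Periodic keep-alive packets, as in [11], do not give a gain bound, because passivity indices specify no time scale (Remark 2).

We add repeats paced by the energy of the signal and determine how many are needed. For the link model of Section 3 and $p(1+\sqrt\delta)^2\le1$, a share of repeats just above $p^d$ recovers the gain bound for $d$ consecutive dropouts. No share up to $p^d$ improves on that bound, even with acknowledgements. To our knowledge, neither this guarantee nor a matching lower bound was previously available.

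Three ingredients have precedents. Geometrically spaced, unacknowledged repeats are used in Trickle [12] and in the GOOSE protocol of IEC 61850. An internal energy variable is the basis of dynamic triggering [13]. The weight $p^{-j}$ for a run of $j$ losses comes from the classical fair-bet martingale for runs [14].

Section 2 collects preliminaries, and Section 3 states the problem. Section 4 describes the retransmission rule. Section 5 proves the gain bounds and their converses, with one converse deferred to Appendix A. Section 6 treats the complete networked loop. Section 7 gives numerical examples, and Section 8 concludes.

## 2 Mathematical Preliminaries

We write $|\cdot|$ for the Euclidean norm. For a possibly random time $T$, let
$$\|z\|_T^2=\mathbb E\int_0^T|z(t)|^2\,dt .$$

**Definition 1.** A system with input $u$ and output $y$ is *input feed-forward output feedback passive*, IF-OFP$(\nu,\rho)$, if some storage function $V\ge0$ satisfies
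$$V(t)-V(0)\le\int_0^t\big(u^Ty-\nu|u|^2-\rho|y|^2\big)$$
along all trajectories.

**Lemma 1.** *A submartingale with bounded increments converges to a finite limit almost surely on the event that it is bounded above.*

*Proof.* Stop it on first exceeding an integer level, apply Doob's convergence theorem, and take the union over levels. ∎

**Lemma 2.** *Let $s>1$. Suppose that either $c_j=s^{2j}$ and $x\ge s^2$, or $c_j=(s^j-1)^2$ and $x\ge s(s+2)$. Put $\kappa_j=(c_{j+1}-c_j)/(x^{j+1}-x^j)$. Then, for all integers $j,d\ge0$,*
$$c_j\le c_d+\kappa_d\,(x^j-x^d).$$

*Proof.* The claim follows by summing increments once $\kappa_j$ is known to be nonincreasing. In the first case, $\kappa_{j+1}/\kappa_j=s^2/x$. In the second, $c_{j+1}-c_j=s^j(s-1)(z_j-2)$ with $z_j=s^j(s+1)\ge s+1$. Hence
$$\frac{\kappa_{j+1}}{\kappa_j}=\frac sx\Big(s+\frac{2s-2}{z_j-2}\Big)\le\frac{s(s+2)}x .\qquad∎$$

## 3 Problem Statement

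Fix $\delta\in(0,1]$ and $p\in(0,1)$, and put $s=1+\sqrt\delta$. A *source* produces a continuous path $y:[0,\infty)\to\mathbb R^m\setminus\{0\}$. Zeros and jumps are treated in Section 6.1. As in [1], the events are
$$t_0=0,\qquad t_{k+1}=\inf\{t>t_k:\ |y(t)-y(t_k)|\ge\sqrt\delta\,|y(t)|\}.\tag{1}$$
They cannot accumulate in finite time. The current sample is $\bar y(t)=y(t_k)$ on $[t_k,t_{k+1})$.

At each $t_k$ with $k\ge1$, an *event packet* carries the new sample. A *rule* may send additional packets, called *repeats*, which carry the current $\bar y$. The receiver holds the last delivered value $\hat y$. The initial sample $y(0)$ is assumed delivered.

Number the packets in order of sending, allowing several at one instant. Packet $n$ is sent at time $\tau_n$, with $\tau_n=\infty$ if it does not exist. It is lost when $\xi_n=1$. The $\xi_n$ are independent Bernoulli$(p)$ variables, independent of a $\sigma$-field $\mathcal F_0$ that carries all other randomness. Let $\mathcal F_n=\mathcal F_0\vee\sigma(\xi_1,\dots,\xi_n)$.

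We require *causality*: $\tau_n$, the type of packet $n$, and the path of $y$ up to $\tau_n$ are $\mathcal F_{n-1}$-measurable. Thus the source may react to earlier packets and their fates, as a plant in feedback does.

A rule is *blind* if it uses only the past of $y$ and a private random seed. It is *informed* if it may also use the fates of earlier packets. A *horizon* is a finite random time $T$ with $\{\tau_n<T\}\in\mathcal F_{n-1}$ for all $n$. Deterministic times are horizons.

Let $N$ and $X$ count the event packets and the repeats sent so far.

**Definition 2.** Let $f\in[0,1)$ and $\theta=f/(1-f)$. A rule has *share* $f$ if there is a finite nondecreasing function $\psi$ such that, for every source, almost surely, at all times and after every packet,
$$X\le\theta N+\psi\Big(\int_0^t|y|^2\Big).\tag{2}$$
It has *gain* $\gamma$ if there is a constant $\beta$ such that
$$\|\hat y\|_T^2\le\gamma^2\|y\|_T^2+\beta$$
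for every source and horizon.

Apart from the term $\psi$, repeats thus form at most a fraction $f$ of the traffic. Our constructions use a logarithmic $\psi$, while our lower bounds allow any $\psi$.

Let $\Gamma(f)$ and $\Gamma_{\rm ack}(f)$ be the infima of the gains of blind and informed rules of share $f$, respectively, with $\inf\emptyset=\infty$. The problem is to find these functions.

## 4 Structure of the Retransmission Rule

### 4.1 Age of the Held Sample

The *age* $J$ is the number of event packets sent since the last delivered packet. It starts at zero. A delivery resets it to zero, a lost event packet raises it by one, and a lost repeat leaves it unchanged. The next lemma is the dropout estimate of [1, 4] in this notation.

**Lemma 3.** *At all times,*
$$|y-\bar y|\le(s-1)|y|,\qquad|\bar y|\le s|y|,\qquad|\hat y-\bar y|\le(s^J-1)|\bar y|,\qquad|\hat y|\le s^J|\bar y| .$$
*If $y$ is scalar, positive and nonincreasing, then $\hat y=s^J\bar y$.*

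*Proof.* The first two bounds follow from (1), and the fourth follows from the third. The third holds after a delivery. Suppose that an undelivered event raises the age from $j$ to $j+n$ and changes the sample from $v$ to $v'$, where $|v'-v|\le(s^n-1)|v'|$. Here $n=1$; Section 6.1 will use general $n$. Then $|v|\le s^n|v'|$, so by induction
$$|\hat y-v'|\le(s^j-1)s^n|v'|+(s^n-1)|v'|=(s^{j+n}-1)|v'|.$$
For a positive nonincreasing signal, every event divides the sample by $s$. ∎

### 4.2 Energy-Paced Repeats

Choose $1<\lambda<1/p$, $\theta>0$ and $S_0>0$, and put $\mu=\lambda^{-\theta}$. Let $g\ge0$ be a causal, locally integrable weight. Unless stated otherwise, $g=|\bar y|^2$.

The sender keeps two registers, initially $S=S_0$ and $U=\lambda S_0$:

- Between packets, $\dot S=g$ and $U$ is constant.
- When $S$ reaches $U$, a repeat is sent and $U$ is multiplied by $\lambda$.
- At each event packet, both registers are multiplied by $\mu$.

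A repeat that coincides with an event goes first. For $g=|\bar y|^2$ the rule is blind, and $S$ is piecewise linear, so a timer suffices to implement it.

By construction, $S\le U\le\lambda S$, $\ U=S_0\lambda^{X+1-\theta N}$ and $S\le S_0+\int_0^tg$. Therefore
$$X\le\theta N+\log_\lambda\Big(1+\frac1{S_0}\int_0^tg\Big).\tag{3}$$
Packets do not accumulate, and the rule has share $f=\theta/(1+\theta)$ whenever $g\le s^2|y|^2$.

Its performance is described by two constants:
$$x=\frac1{\mu p},\qquad B=\frac{(1-\mu p)(\lambda-1)}{(1-\mu)(1-p\lambda)} .$$
For fixed $\theta$, we have $1-\mu\sim\theta(\lambda-1)$ as $\lambda\downarrow1$. Hence
$$x\downarrow1/p,\qquad1+B\to1+1/\theta=1/f .\tag{4}$$

## 5 Main Results

### 5.1 Mean-Square Gain of the Proposed Rule

**Proposition 1.** *Under the energy-paced rule with weight $g$, every source and horizon satisfy*
$$\mathbb E\int_0^Tx^{J}g\,dt\le(1+B)\,\mathbb E\int_0^Tg\,dt+BS_0 .\tag{5}$$

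*Proof.* Put $a=(1-p)/(1-p\lambda)>1$, so that
$$a\lambda-1=\frac{\lambda-1}{1-p\lambda},\qquad p(a\lambda-1)=a-1 .$$
Consider the storage function
$$V=(x^J-1)(aU-S)+BS .$$
It is nonnegative and starts at $BS_0$. Between packets,
$$\dot V=(1+B-x^J)g .$$

At a repeat, $S=U$. The conditional mean of the new value of $V$ is
$$p(x^J-1)(a\lambda-1)S+BS=(x^J-1)(a-1)S+BS=V .$$

At an event packet, since $\mu px=1$, the conditional mean of the new value is
$$\mu p(x^{J+1}-1)(aU-S)+\mu BS=(x^J-\mu p)(aU-S)+\mu BS .$$
Subtracting $V$ and using $U\le\lambda S$ gives
$$(1-\mu p)(aU-S)-(1-\mu)BS\le\big[(1-\mu p)(a\lambda-1)-(1-\mu)B\big]S=0 .$$

Thus the jump $\Delta_k$ of $V$ at packet $k$ satisfies $\mathbb E[\Delta_k\mid\mathcal F_{k-1}]\le0$. With $T_n=\min(T,\tau_{n+1})$, nonnegativity of $V$ yields
$$0\le BS_0+\int_0^{T_n}(1+B-x^J)g\,dt+\sum_{k\le n}\mathbf 1_{\{\tau_k<T\}}\Delta_k .$$
Before packet $n+1$, we have $J\le n$, $\ S\le U\le S_0\lambda^{n+1}$ and $\int g\le(n+1)S_0\lambda^{n+1}$. All terms are therefore bounded. Taking expectations proves (5) with $T_n$ in place of $T$, and monotone convergence completes the proof. ∎

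**Theorem 1.** *Use the energy-paced rule with $g=|\bar y|^2$. Below, $\beta$ denotes constants independent of the source and the horizon.*

*(a) If $x\ge s^2$, then for every integer $d\ge0$,*
$$\|\hat y\|_T^2\le G_d^2\,\|\bar y\|_T^2+\beta,\qquad G_d^2=s^{2d}+\frac{s^{2d+2}-s^{2d}}{x^{d+1}-x^d}\,(1+B-x^d).\tag{6}$$
*In particular, the rule has gain $sG_d$.*

*(b) Let $ps^2\le1$, $d\ge1$ and $f>p^d$. For $\lambda$ close enough to $1$, the rule of share $f$ has a gain smaller than $s^{d+1}$. If also $ps(s+2)\le1$, then*
$$\|\hat y-y\|_T\le(s^{d+1}-1)\|y\|_T+\beta .\tag{7}$$

*Proof.* We may assume $\|y\|_T<\infty$. For (a), use $|\hat y|^2\le s^{2J}g$, bound $s^{2J}$ by Lemma 2, and apply (5).

For (b), we have $x\ge1/p\ge s^2$. By (4), $1+B<p^{-d}\le x^d$ for $\lambda$ near $1$, so $G_d<s^d$. Under the extra hypothesis, the second case of Lemma 2 gives in the same way
$$\|\hat y-\bar y\|_T\le(s^d-1)\|\bar y\|_T+\beta .$$
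Now (7) follows from Lemma 3 and the identity $(s^d-1)s+(s-1)=s^{d+1}-1$. ∎

**Remark 1.** The constant in (7) is the one obtained in [1] for $d$ consecutive dropouts. The two conditions on $p$ in (b) hold for every $\delta\in(0,1]$ when $p\le1/4$ and $p\le1/8$, respectively.

**Remark 2.** Repeating the sample with a fixed period $h$ gives no finite gain. Let $y$ fall from $A$ to $As^{-k}$ before time $\varepsilon<h/2$ and then stay constant. Take $T=h/2$ if all $k$ event packets are lost, and $T=\varepsilon$ otherwise. Letting $\varepsilon\to0$ and then $A\to\infty$ forces $\gamma\ge s^k$, for every $k$.

### 5.2 A Lower Bound from a First-Order Loop

**Theorem 2.** *Let $p\in(0,1)$, let $d\ge1$ be an integer, and put $K=s^{d+1}$. Close the link around the system*
$$\dot y=-y+\hat y/K,\qquad y(0)=1 .\tag{8}$$
*Under every informed rule of share $f\le p^d$, almost surely $\int_0^\infty y^2=\infty$. Consequently $\Gamma_{\rm ack}(f)\ge s^{d+1}$.*

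Here and below, scalar sources are embedded in $\mathbb R^m$ along a fixed unit vector.

*Proof.* Between deliveries, $y-\hat y/K$ decays exponentially. By induction over the packets, it stays positive, $y$ is positive and decreasing, and a delivery can only lower $\hat y$. Lemma 3 gives
$$s^Jy\le s^J\bar y=\hat y<Ky ,$$
so $J\le d$ at all times.

We may take $f=p^d$, so that $1/\theta=p^{-d}-1$. Define
$$h(j)=\theta\,\frac{p^{-j}-1}{1-p},\qquad\text{so that}\qquad ph(j+1)-h(j)=\theta .\tag{9}$$
Consider $Z=X-\theta N+h(J)$, indexed by packets and kept constant after the last packet if there is one.

By (9), an event packet changes $Z$ by zero in conditional mean. At a repeat, the mean change is
$$1-(1-p)h(J)=1-\theta(p^{-J}-1)\ge0 .$$
Thus $Z$ is a submartingale with bounded increments.

On the event $\{\int_0^\infty y^2<\infty\}$, the budget (2) bounds $Z$ above. Hence $Z$ converges almost surely on this event, by Lemma 1. Finite energy also requires infinitely many events, since $y\ge\bar y/s$. But a lost event packet raises $Z$ by at least $\theta(1/p-1)$, and a delivered one lowers it by at least $\theta$. So $Z$ cannot converge, and finite energy has probability zero.

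Finally, (8) gives $\frac d{dt}y^2\le-y^2+\hat y^2/K^2$. For deterministic $T$, therefore,
$$\|y\|_T^2\le1+K^{-2}\|\hat y\|_T^2 ,\tag{10}$$
and both norms are finite. A gain $\gamma<K$ would bound $\|y\|_T$ uniformly in $T$, a contradiction. ∎

**Remark 3.** If $ps^2\le1$ and $f>p^d$, then Theorem 1 and (10) give finite expected energy. The threshold $p^d$ is therefore exact for the single linear loop (8). Without repeats, Theorem 2 applies for every $d$, so any positive loss probability destroys $L_2$-stability for loops of arbitrarily small gain.

**Remark 4.** The logarithm in (3) is necessary. Suppose that a rule satisfying (2) has finite gain. For large $d$, the loop (8) then has finite expected energy $C$, and it sends infinitely many packets almost surely. With probability $p^n$, the first $n$ packets are all lost. At most $d$ of them are then event packets, and with positive conditional probability the total energy is at most $Cp^{-n}$. Hence $\psi(Cp^{-n})\ge n-(1+\theta)d$.

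### 5.3 The Trade-off Between Share and Gain

**Theorem 3.** *(a) For every $p\in(0,1)$, $\Gamma(f)$ is finite if and only if*
$$f>\max\Big\{0,\ 1-\frac{\log(1/p)}{2\log s}\Big\}.\tag{11}$$

*(b) Let $ps^2\le1$ and $0<f\le p$. Write*
$$1/f=(1-q)\,p^{-d}+q\,p^{-d-1}$$
*with an integer $d\ge1$ and $0\le q<1$. Then*
$$\Gamma_{\rm ack}(f)=s^{d+1}\le\Gamma(f)\le s^{d+1}\sqrt{1+q(s^2-1)} .\tag{12}$$
*The last inequality is an equality when $q=0$ or $q\ge p$. In particular,*
$$\Gamma(p^d)=\Gamma_{\rm ack}(p^d)=(1+\sqrt\delta)^{d+1}.$$

*Proof of (a).* Condition (11) says that $\theta>0$ and $s^2p^{1+\theta}<1$. If it holds, then $x=\lambda^\theta/p\ge s^2$ for $\lambda$ near $1/p$, and Theorem 1(a) applies. If $f=0$, Theorem 2 gives $\Gamma(0)\ge s^{d+1}$ for every $d$.

It remains to treat $s^2p^{1+\theta}\ge1$. Take a deterministic source that decreases from $s^{-k}$ to $s^{-k-1}$ on $[t_k,t_{k+1}]$, for $k=0,\dots,n$. Choose the durations so that each interval has energy $1/(n+1)$, and let $T=t_{n+1}$. Then $\|y\|_T=1$.

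Condition on the seed of the blind rule. The number $M_k$ of packets preceding event packet $k+1$ is then deterministic, and $M_k\le(1+\theta)k+\psi(1)$. Put
$$a_k=s^{-2k}p^{-M_k},\qquad A_k=a_0+\dots+a_k,\qquad H=p^{-\psi(1)} .$$
Then $a_0\ge1$ and $a_k\le H$.

On $(t_k,t_{k+1})$, loss of all packets $M_i+1,\dots,M_k$ implies $J\ge k-i$. Since $s^{2J}\ge(1-s^{-2})\sum_{j=0}^Js^{2j}$, on this interval
$$\mathbb E\,s^{2J}\ge(1-s^{-2})\sum_{i=0}^ks^{2(k-i)}p^{M_k-M_i}=(1-s^{-2})\frac{A_k}{a_k}.$$
Also $a_k/A_k\le\log(A_k/A_{k-1})$ for $k\ge1$, so
$$\sum_{k=0}^n\frac{a_k}{A_k}\le1+\log\big((n+1)H\big).$$
Using $\hat y\ge s^Jy$ and the Cauchy–Schwarz inequality, we obtain
$$\|\hat y\|_T^2\ge\frac{1-s^{-2}}{n+1}\sum_{k=0}^n\frac{A_k}{a_k}\ge\frac{(1-s^{-2})(n+1)}{1+\log((n+1)H)} .$$
The last expression is independent of the seed and tends to infinity with $n$. So no finite gain exists.

*Proof of (b).* Theorem 2 gives $s^{d+1}\le\Gamma_{\rm ack}(f)\le\Gamma(f)$. By (4) and (6),
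$$G_d^2\to s^{2d}\big(1+q(s^2-1)\big)\qquad\text{as }\lambda\downarrow1 .$$
This proves the upper bound on $\Gamma(f)$, with equality for $q=0$. Equality for $q\ge p$ is proved in Appendix A.

For the informed upper bound, run the energy-paced rule with $g=|\bar y|^2\mathbf 1_{\{J>d\}}$. Since $1/f<p^{-d-1}$, we can choose $\lambda$ with $1+B<x^{d+1}$. Assume $\|y\|_T<\infty$. As $x^Jg\ge x^{d+1}g$, inequality (5) gives
$$\mathbb E\int_0^Tg\le\frac{BS_0}{x^{d+1}-1-B}.$$
A second use of (5) bounds $\mathbb E\int_0^Tx^Jg$ by a constant. Since $|\hat y|^2\le s^{2d+2}|y|^2+x^Jg$, the rule has gain $s^{d+1}$. ∎

**Remark 5.** In the range of (b), $\Gamma_{\rm ack}^2$ is a staircase as a function of $1/f$, and the blind upper bound is the polygon through its corners. Acknowledgements give no improvement at $f=p^d$ and a strict improvement when $q\ge p$. For $0<q<p$, we do not determine $\Gamma(f)$. There the two bounds differ by a factor of at most $\sqrt{1+p(s^2-1)}$.

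**Remark 6.** For a deterministic source without repeats, $\mathbb P(J(t)\ge j)\le p^j$. Such sources therefore obey a finite gain bound when $ps^2<1$. In that range, $\Gamma(0)=\infty$ is caused by feedback, and an analysis that treats the event times as independent of the losses would miss it.

## 6 Robustness of the Networked Control Design

### 6.1 Outputs with Zeros and Jumps

The events (1) can accumulate when $y$ reaches zero. Moreover, a controller with direct feedthrough has a discontinuous output. For a right-continuous $y$ with left limits, we use the following *regularized detector*.

1. Apply (1) and the energy-paced rule to $Y=(y,\eta)$, where $\eta(t)=\eta_0/(1+t)$ and $\eta_0>0$. Only the $y$ component is transmitted.
2. Force an event at each time $2^i-1$, $i\ge1$.
3. If an event changes the sample of $Y$ from $v$ to $v'$, send the new sample as $n$ event packets. Here $n$ is the least positive integer with $|v'-v|\le(s^n-1)|v'|$, so $n=1$ unless $y$ jumps.

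Events cannot accumulate, because $Y$ has nonzero left limits. The proof of Lemma 3 covers step 3: either some copy is delivered and the hold agrees with the sample, or the age rises by $n$. Proposition 1 uses only the evolution of $J$, $S$ and $U$. Hence (3) and (6) hold for $Y$.

By step 2, the sampled value of $\eta$ is at most $2\eta$, so its energy is at most $4\eta_0^2$. For any constant $G=G_d$ from (6), we conclude that
$$\|\hat y\|_T^2\le G^2\|\bar y\|_T^2+\beta,\qquad|y-\bar y|^2\le\delta(|y|^2+\eta^2),\qquad|\bar y|^2\le s^2(|y|^2+\eta^2).\tag{13}$$

### 6.2 Stability with Delays, Quantization and Random Dropouts

Consider the interconnection of [1], with subscripts $p$ and $c$ for plant and controller.

The plant is IF-OFP$(\nu_p,\rho_p)$. The controller satisfies
$$\int_0^t|y_c|^2\le\gamma_c^2\int_0^t|u_c|^2+\text{const}.$$
For an IF-OFP$(\nu_c,\rho_c)$ controller with $\rho_c>0$, Young's inequality gives this with $\gamma_c^2=(1+2\rho_c|\nu_c|)/\rho_c^2$.

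The forward link carries $Q_p(m_{11}\bar y_p)$, and the return link carries $Q_c(\bar y_c)$. The static quantizers satisfy $|Q_p(z)|\le b_p|z|$ and $|Q_c(z)|\le b_c|z|$. A surviving packet sent at time $t$ on link $i$ arrives at $t+L_i(t)$, where $L_i\ge0$ and $|\dot L_i|\le d_i<1$. The holds output $u_c$ and $u_r$, and are zero until the initial samples arrive.

The local transformation of [1] closes the loop:
$$u_r=m_{21}\bar y_p+m_{22}v,\qquad u_p=w-v,\qquad m_{21}m_{22}<0 .$$
The input $w$ is deterministic and locally square integrable.

The links have independent loss sequences, and each has its own loss probability. Each uses the regularized detector with $x\ge s^2$. Let $G_p$ and $G_c$ be their constants in (13). We call the loop *well posed* if it has a solution on $[0,\infty)$ whose outputs are right-continuous with left limits and causal with respect to both links.

**Theorem 4.** *Assume that the loop is well posed. Define*
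$$R^2=m_{11}^2b_p^2b_c^2\gamma_c^2s_c^2(1+d_1)(1+d_2)\,G_p^2G_c^2,$$
$$D=2|m_{21}m_{22}|,\qquad\tilde\rho=\frac{m_{22}^2}{D},\qquad\tilde\nu=\frac{m_{21}^2-R^2}{D}.$$
*If*
$$\tilde\rho+\nu_p>0,\qquad\rho_p>\frac{\delta_p}{4(\tilde\rho+\nu_p)}+s_p^2\max(0,-\tilde\nu),\tag{14}$$
*then there are constants $\gamma,\beta$, independent of $w$ and $t$, such that*
$$\mathbb E\int_0^t|y_p|^2\le\gamma^2\int_0^t|w|^2+\beta .$$

*Proof.* Let $T$ be the smaller of $t$ and the first time at which $\int(|y_p|^2+|y_c|^2)$ reaches $n$. It is a horizon for both links. Below, $C$ denotes constants independent of $t$, $n$ and $w$.

The map $r\mapsto r+L_i(r)$ is increasing, is at least $r$, and has derivative at most $1+d_i$. A change of variables shows that the delay multiplies the energy on $[0,T]$ by at most $1+d_i$. With (13), this gives
$$\|u_c\|_T^2\le m_{11}^2b_p^2(1+d_1)G_p^2\|\bar y_p\|_T^2+C,$$
$$\|u_r\|_T^2\le b_c^2(1+d_2)G_c^2s_c^2\|y_c\|_T^2+C .$$
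All loop signals thus have finite norm, and $\|u_r\|_T^2\le R^2\|\bar y_p\|_T^2+C$. Moreover,
$$R^2|\bar y_p|^2-|u_r|^2=D\big(\bar y_p^Tv-\tilde\nu|\bar y_p|^2-\tilde\rho|v|^2\big).$$
Adding the dissipation inequality of the plant, we obtain
$$-C\le\mathbb E\int_0^T\Big[w^Ty_p+2\nu_pw^Tv-\nu_p|w|^2-(y_p-\bar y_p)^Tv-(\tilde\rho+\nu_p)|v|^2-\rho_p|y_p|^2-\tilde\nu|\bar y_p|^2\Big].$$

By (14), there is $c\in(0,\tilde\rho+\nu_p)$ with $\rho_p>\delta_p/(4c)+s_p^2\max(0,-\tilde\nu)$. Use (13) and
$$|(y_p-\bar y_p)^Tv|\le\frac{|y_p-\bar y_p|^2}{4c}+c|v|^2 .$$
For some $\varepsilon>0$, this gives
$$\varepsilon\big(\|y_p\|_T^2+\|v\|_T^2\big)\le C+\|w\|_T\|y_p\|_T+2|\nu_p|\,\|w\|_T\|v\|_T+|\nu_p|\,\|w\|_T^2 .$$
Young's inequality yields $\|y_p\|_T^2\le\gamma^2\|w\|_T^2+\beta$. Let $n\to\infty$. ∎

**Corollary 1.** *Suppose that a design satisfies the hypotheses of [1, Theorem 3]. For any loss probabilities below one, there are blind energy-paced rules with regularized detectors for which (14) holds. The resulting loop, if well posed, is mean-square finite-gain $L_2$-stable.*

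*Proof.* Take $\gamma_c^2=(1+2\rho_c|\nu_c|)/\rho_c^2$. The design in [1] imposes $D=2b_c^2s_c^2(1+d_2)/\rho_c$. For $G_p=G_c=1$, our $\tilde\rho$ and $\tilde\nu$ are then its indices $\tilde\rho_c$ and $\tilde\nu_c$. Its hypotheses imply that, for some $\alpha>0$,
$$\tilde\rho+\nu_p>\frac1{2\alpha},\qquad\rho_p>\frac{\alpha\delta_p}2+2(1+\delta_p)\max(0,-\tilde\nu).$$
Since $s_p^2\le2(1+\delta_p)$, these imply (14). The inequalities are strict, so they persist for $G_p,G_c$ near $1$.

On each link, fix $\mu\in(0,1)$ with $\mu ps^2\le1$ and let $\lambda\downarrow1$, taking $\theta=\log(1/\mu)/\log\lambda$. Then $B\to0$, and $G_0\to1$ by (6). ∎

## 7 Numerical Examples

**A channel with 10% losses.** Suppose that we want the bounds for $d=2$ consecutive dropouts when $p=0.1$. Take $\lambda=2$ and $\mu=0.988$. Then $1+B<95<x^2$, so both conclusions of Theorem 1(b) hold for every $\delta\in(0,1]$.

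By (3), the cost is fewer than $1.75$ repeats per hundred events, plus one for each doubling of $S_0+\int|\bar y|^2$. By Theorem 2, one repeat per $99$ events cannot give a gain below $s^3$, even with acknowledgements.

**The example of [1].** The data are:

| Component | Values |
|---|---|
| Plant | $\rho_p=1.8,\ \nu_p=0$ |
| Controller | $\dot x_c=-3x_c+u_c,\ y_c=7x_c+u_c$, so $\gamma_c=10/3$ |
| Triggers | $\delta_p=0.4,\ \delta_c=0.15$ |
| Network | $b_p=b_c=2,\ d_1=0.3,\ d_2=0.2$ |
| Transformation | $m_{11}=0.16,\ m_{21}=-4.86,\ m_{22}=7.03$ |

Let both links lose packets independently with probability $1/2$, with no limit on bursts. Take $\lambda=6/5$ and $\mu=3/4$. Then $B=5/4$, and $x=8/3$ exceeds both $s_p^2\approx2.665$ and $s_c^2\approx1.925$.

Formula (6) with $d=0$ gives $G_p^2\approx2.249$ and $G_c^2\approx1.693$. Thus $R^2\approx52.0$, $\tilde\rho\approx0.723$ and $\tilde\nu\approx-0.416$. The right side of the second inequality in (14) is below $1.25$, and hence below $\rho_p$.

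With regularized detectors, Theorem 4 therefore applies with the original gains and thresholds. The cost is fewer than $1.58$ repeats per event packet, plus the logarithmic term in (3).

## 8 Conclusion

For a relative trigger with a zero-order hold and $p(1+\sqrt\delta)^2\le1$, the assumption of at most $d$ consecutive dropouts can be replaced in mean-square gain estimates by a share of blind repeats just above $p^d$. A first-order loop shows that this threshold is sharp, with or without acknowledgements. With more repeats, the same rule extends the passivity-based design of [1] to every loss probability below one.

The lower bounds concern rules that repeat the last sample, and do not cover coded packets or other receivers. We exclude accumulation of packets but claim no uniform minimum spacing between them. The exact value of $\Gamma(f)$ remains open for $0<q<p$ in Theorem 3(b), and where it is finite outside the range of that statement.

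## Appendix A: Proof of Equality in Theorem 3(b) for $q\ge p$

Fix a blind rule of share $f$ and a number $c\in(1,s)$. Put
$$\Phi=(1-q)s^{2d}+qs^{2d+2}.$$
We show that any gain $\gamma$ of the rule satisfies $\gamma^2\ge c^2\Phi$. Letting $c\uparrow s$ then proves the claim.

**The source.** After event $k$, the signal falls linearly from $s^{-k}$ to $s^{-k}/c$ in unit time. It then makes a *decision* whether to *stall*, that is, to stay constant until a repeat is delivered. Afterwards it falls linearly to $s^{-k-1}$ in unit time, which causes the next event. The total energy outside stalls is at most $C_0=2/(1-s^{-2})$.

Call packets and decisions *steps*. The *record* consists of the rule's seed, the decisions so far, and the fates of packets sent during stalls. Since the rule is blind, the record determines the time and type of the next step, and the path of $y$ until then. Let $u_j$ be the conditional probability that $J=j$ given the record.

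At a decision, the source always stalls if $J=d+1$, and never stalls if $J<d$. If $J=d$, it uses a private coin to stall with probability
$$r=\frac{1-q}{q}\,\frac{u_{d+1}}{u_d},$$
where $r=0$ if $u_d=0$. A decision precedes every event, so $J\le d+1$ throughout.

**The conditional law.** Outside stalls, $u$ changes as follows.

- An event gives $u_0'=1-p$ and $u'_{j+1}=pu_j$.
- A repeat gives $u_0'=1-p+pu_0$ and $u_j'=pu_j$ for $j\ge1$.
- A decision not to stall sets $u_{d+1}$ to zero, multiplies $u_d$ by $1-r$, and renormalizes.

Initially, and at the end of each stall, $u_0=1$. Since $d\ge1$, these updates preserve the inequalities
$$u_0\ge1-p,\qquad(1-p)u_{j+1}\le pu_j\quad(j\ge0).\tag{15}$$
At each decision, (15) and $q\ge p$ give $r\le1$, so the construction is valid by induction. They also give $u_{d+1}\le p\le q$ outside stalls.

By Bayes' rule, a stall begins with $u_d=1-q$ and $u_{d+1}=q$. Lost repeats do not change this law.

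**Finite energy.** During a stall, $\hat y=s^Jcy$. The conditional mean of $\hat y^2$ given the record is therefore $c^2\Phi y^2$. Let $W(T)\le T$ be the expected energy spent in stalls before a deterministic time $T$. The gain inequality gives
$$c^2\Phi\,W(T)\le\gamma^2\big(W(T)+C_0\big)+\beta .$$
Suppose that $\gamma^2<c^2\Phi$. Then $W$ is bounded, so the total energy is finite almost surely. Consequently every stall ends and $N\to\infty$. By (2), $X-\theta N$ is bounded above almost surely.

**The contradiction.** With $h$ as in (9), consider
$$Z=X-\theta N+\sum_ju_jh(j),$$
indexed by steps and adapted to the record. Its increments are bounded.

An event leaves $Z$ unchanged, by (9). A decision leaves its conditional mean unchanged, because it only reveals information about $J$.

A repeat outside a stall changes $Z$ by
$$1-(1-p)\sum_ju_jh(j)=\theta\Big(\frac1f-\sum_ju_jp^{-j}\Big)\ge\theta(1-p)(p^{-d}-1)>0 .$$
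Here we used $u_{d+1}\le q$, $\ u_0\ge1-p$ and
$$\sum_ju_jp^{-j}\le p^{-d}+u_{d+1}(p^{-d-1}-p^{-d})-u_0(p^{-d}-1).$$

During a stall, $\sum_ju_jh(j)=1/(1-p)$. A repeat then changes $Z$ by $1$ with probability $p$, and by $-p/(1-p)$ otherwise. The mean change is zero.

Thus $Z$ is a submartingale that is bounded above almost surely, and it converges by Lemma 1. Every repeat changes $Z$ by an amount bounded away from zero, so there are only finitely many repeats. Since $N\to\infty$ and $\theta>0$, this forces $Z\to-\infty$, a contradiction. ∎
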